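# The optimal completion time of Tree Gradient Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree Gradient Coding uses redundant data to tolerate slow workers and a tree to relieve congestion at the master. Its completion time has been bounded for particular trees and codes. We determine, to leading order, the least completion time that $N$ workers can achieve over all trees, all data placements and all codes whose messages are fixed in advance.

In our model, a node receives one message per unit time, communication is reliable, and a worker's computation time is its load times an independent random slowdown. The data grows in proportion to $N$. The slowdown may have any fixed distribution that is bounded away from zero and not always infinite.

The optimum is $(V+o(1))\ln N$, where $V$ is the value of an explicit variational problem in the plane. For the usual shifted exponential slowdown, $V$ is given by a binary entropy equation and an uncoded scheme attains it. In that case stragglers cost nothing at leading order until their scale reaches $1/(2\ln 2)$ message times. For every slowdown whose tail has a limiting exponential rate, we determine exactly when coding improves the leading term.

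# Chapter 1: Introduction

In synchronous distributed training, workers compute gradients on parts of a dataset and a master needs their sum. Two things delay an iteration.

1. **Stragglers.** Among many workers, a few are much slower than the rest.
2. **Congestion.** Messages addressed to the same node must be received one after another.

Gradient Coding [2] treats the first problem with redundancy. Tree Gradient Coding (TGC) [3] treats both by applying a gradient code at every node of a tree. The remedies interact. Redundancy increases loads, a wide tree creates queues, and a deep tree makes a late result cross many links.

## 1.1 Problem gap and Contributions

Kulkarni [1] bounds the completion time of TGC on two-level trees whose levels have different degrees, and asks which topology is fastest for a given number of workers. The finer analysis in [1] leaves out the case where one message takes about as long as one worker's computation. We answer the topology question in that case, to leading order in $N$, and optimize the loads and the code as well. All results are for the model of Section 3.1.

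1. We find the optimal constant $V$ for every slowdown distribution (Theorem 1). The converse covers arbitrary trees, unequal loads, overlapping data sets and nonlinear messages, provided each worker's message is a fixed function of the gradients.
2. When the tail has a limiting exponential rate, we find the optimal uncoded constant and an exact criterion for coding to beat it (Theorem 2).
3. For the shifted exponential model of [1, 3], we evaluate the minimum expected completion time. It has a phase transition, and redundancy does not improve its leading term (Corollary 3).
4. We show that fixed trees and codes are asymptotically within a factor $2$ of all protocols with a fixed data placement, including those that route adaptively. The factor is below $1.3$ in the shifted exponential model (Theorem 4).

The main difficulty lies in the converse. A code can compute the same data in a deep subtree that aggregates efficiently and in a shallow subtree that delivers late results quickly. We show that such mixtures never improve the leading term, so all redundancy can be placed in small blocks at the bottom of the tree.

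# Chapter 2: Background

## 2.1 Gradient Coding

Cut the data into parts $j$ with gradients $g_j$. In Gradient Coding [2], each worker sends the master a fixed linear combination of its gradients, and $\sum_j g_j$ can be recovered from any $N-s$ messages. The optimal load is a fraction $(s+1)/N$ of the data. The simplest construction, fractional repetition, gives the same data to every worker in a group and uses the first answer.

## 2.2 Tree Gradient Coding

In TGC, a node at level $i-1$ has $n_i$ children and waits for $n_i-s_i$ of them. It then sends its parent a combination of gradients that does not depend on which children answered. Reisizadeh et al. [3] find the optimal load on a regular tree and bound the expected time. Kulkarni [1] extends the load formula to unequal $n_i$, and the time bounds to two unequal levels. Bhattacharya et al. [4] give larger loads to nodes nearer the master.

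### 2.2.1 Other literature

The trade-off between load and message length is studied in [5] for one level and in [6] with a layer of relays. The works [7, 8] optimize the amount of redundancy in master-worker systems for several service distributions, without port contention. It is observed in [7] that heavy tails benefit more from replication.

Binomial trees and the doubling bound for aggregation without stragglers are classical; see [9]. For uncoded aggregation, [10] observes that load imbalance favors wider trees, [11] analyzes random noise on a fixed tree, and [12] gives approximation guarantees for static and dynamic reduction algorithms.

Our construction uses fractional repetition and binomial trees as components. We know of no earlier determination of the leading constant over all trees and codes.

# Chapter 3: Work

## 3.1 Model

**Communication.** The unit of time is the time $t_c$ to transmit one message. A node receives at most one message at a time. Links and forwarding are reliable, and messages are not split. As in [1], the broadcast of the model is not counted.

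**Computation.** We normalize the dataset to have size $N$. It may be cut into finitely many parts of any positive sizes, and $|A|$ denotes the total size of a set $A$ of parts. The master $M$ holds no data. Worker $v$ holds a set $D_v$, possibly empty, and has load $x_v=|D_v|$. It obtains the gradients of $D_v$ together at time $x_vX_v$.

The slowdowns $X_v$ are independent copies of a random variable $X\in[a_0,\infty]$, where $a_0>0$ and $\mathbb P[X<\infty]>0$. The law of $X$ is fixed as $N\to\infty$. The shifted exponential model of [1, 3], with $d$ data points and parameters $a,\mu>0$, is

$$X=\frac{d}{Nt_c}\Big(a+\frac{\mathrm{Exp}(1)}{\mu}\Big),\qquad \frac{d}{Nt_c}\text{ fixed}.\tag{3.1}$$

**Codes.** A *tree gradient code* consists of a tree on the workers and $M$, rooted at $M$, the sets $D_v$, and one message $m_v$ for each worker. The message $m_v$ is any function of the gradients, fixed in advance. Worker $v$ may send it to its parent once it is determined by the gradients $v$ has obtained and the messages $v$ has received. The gradients are treated as independent variables.

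The completion time $T_C$ is the time at which $M$ can determine $m_M=\sum_jg_j$. A code is *uncoded* if each part is held by exactly one worker.

Our lower bounds allow nodes to ignore children and to schedule receptions with advance knowledge of all $X_v$. Our constructions receive messages in order of arrival.

Throughout,

$$L=\ln N,\qquad \Lambda(x)=-\ln\mathbb P[X>x],\qquad \gamma=2\ln2,$$

and $H(p)=-p\ln p-(1-p)\ln(1-p)$.

## 3.2 Optimal completion time

A *profile* is a finite sum

$$I(t)=\sum_k f_k\ell_k\,\Lambda(t/\ell_k),\qquad f_k,\ell_k>0,\quad\sum_kf_k\le1 .$$

It describes an allocation in which a fraction $f_k$ of the workers have load $\ell_kL$. A part is then still uncomputed at time $tL$ with probability about $N^{-I(t)}$.

A *curve* is a polygonal line from the origin with finitely many segments

$$\big(p_is_i,\;H(p_i)s_i\big),\qquad s_i>0,\quad \tfrac12\le p_i\le1 .$$

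Its *duration* is $\sum_is_i$. The coordinates of its endpoint are its *width* and *height*. A segment describes a stage that merges $N^{H(p_i)s_i}$ messages, each of which waits for time $p_is_iL$ and travels for time $(1-p_i)s_iL$.

The slope $H(p)/p$ decreases from $\gamma$ to $0$ on $[1/2,1]$. Curves are therefore the graphs of piecewise linear functions $J$ with $J(0)=0$ and slopes in $[0,\gamma]$. Define

$$V=\inf\{\text{duration of }J:\ J\text{ has height }1\text{ and }J\le I\text{ for some profile }I\}.$$

**Theorem 1.**

(a) If $\kappa<V$ and $N$ is large enough, every tree gradient code has $\mathbb P[T_C\le\kappa\ln N]\le2/N$.

(b) If $\kappa>V$, there are tree gradient codes with $\mathbb P[T_C\le\kappa\ln N]\to1$. Their messages are plain sums of gradients.

To evaluate $V$, put

$$\theta=\inf_{x>0}\frac{x}{\Lambda(x)},\qquad \theta_c=\frac1{2\ln2},\qquad c(z)=\min_{1/2\le p<1}\max\Big\{\frac zp,\frac1{H(p)}\Big\}.$$

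Our assumptions give $\theta<\infty$. For $z\le\theta_c$ we have $c(z)=1/\ln2$. For $z>\theta_c$ we have $c(z)=1/H(p)$, where $p/H(p)=z$. In that range $c$ is smooth and $c'>0$. Set $c(\infty)=\infty$.

**Theorem 2.**

(a) $c(\theta)\le V\le\theta+1/\ln2$.

Suppose also that $\theta_\infty=\lim_{x\to\infty}x/\Lambda(x)$ exists in $[0,\infty]$.

(b) Theorem 1 holds for uncoded schemes with $c(\theta_\infty)$ in place of $V$.

(c) If $\theta_\infty>\max\{\theta,\theta_c\}$, then $V<c(\theta_\infty)$. Otherwise $V=c(\theta_\infty)$.

**Corollary 3.** In the model (3.1), $\theta=d/(N\mu t_c)$. In the original time units, the infimum of $\mathbb E[T_C]$ over all tree gradient codes is

$$(c(\theta)+o(1))\,t_c\ln N,$$

and uncoded schemes achieve this. For $\theta\le\theta_c$ it equals $(1+o(1))\,t_c\log_2N$. For $\theta>\theta_c$, the constant $c=c(\theta)$ is the root in $(\theta,2\theta)$ of $c\,H(\theta/c)=1$.

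**Theorem 4.** Keep the data placement fixed in advance, but allow any number of messages between any nodes. Their routes, timing and encoding may be chosen as functions of all the $X_v$. If $\kappa<\max\{\theta,1/\ln2\}$, then $\mathbb P[T_C\le\kappa\ln N]\to0$.

By Theorem 2(a), $V$ is at most twice this bound. Taking $p=0.77$ in the definition of $c$ gives $c(\theta)<1.3\max\{\theta,1/\ln2\}$.

We will use three facts about curves.

**Lemma 5.** Let a curve $J$ have duration $S$, width $w$ and height $y$.

(a) $0\le S-w\le y/\gamma$.

(b) If $y>0$, then $S\ge y\,c(w/y)$, with equality for a single segment.

(c) If $J\le RI+e$ for a profile $I$ and constants $R\ge1$, $e\ge0$, then $S\ge V(y-e)/R$.

*Proof.* Concavity gives $H(p)\ge\gamma(1-p)$ on $[1/2,1]$, which proves (a). It also gives $y\le SH(p)$ for $p=w/S$, which proves (b).

For (c), we may assume $y>e$. The curve $(J-e)_+/R$ lies below $I$. Its slopes are at most those of $J$, so its duration is at most $S$. Dilating both axes by a common factor maps curves to curves and profiles to profiles. Dilate to height $1$. ∎

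*Proof of Theorem 2(a).* If $\theta>0$, every profile has $I(t)\le t/\theta$. So a curve of height $1$ below a profile has width at least $\theta$, and Lemma 5(b) gives the lower bound.

For $\theta'>\theta$, choose $x$ with $x/\Lambda(x)<\theta'$. The profile with the single load $\ell=\theta'/x$ has $I(\theta')\ge1$. Use $p=1$ for duration $\theta'$, then $p=1/2$ for duration $1/\ln2$. ∎

## 3.3 Asymptotic analysis

### 3.3.1 Lower bound

Fix $\kappa>0$ and $0<\varepsilon<1/2$. Put $T=\lceil\kappa L\rceil$ and $B=T/a_0$. Error terms may depend on $\kappa$, $\varepsilon$ and the law of $X$, but not on the code.

A worker with load above $B$ cannot finish by time $T$, so we regard its data set as empty. Call $v$ a *holder* of $j$ if $j\in D_v$. We may assume that every part has a holder, since otherwise $T_C>T$.

Put $\rho(j)=\sum_{v\text{ holds }j}1/x_v$, and call $j$ *cheap* if $\rho(j)\le1+\varepsilon$. We have $\sum_j|\{j\}|\rho(j)\le N$, so the cheap parts have total size at least $\varepsilon N/2$.

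A cheap part has at most $2B$ holders, each with load at most $B$. Greedy selection therefore shows that

$$\text{a set }Q\text{ of cheap parts contains at least }|Q|/(2B^2)\text{ parts with disjoint holder sets.}\tag{3.2}$$

*Proof of Theorem 4.* The largest number of nodes that can have influenced any one node at most doubles in each time unit. Hence $T_C\le T$ requires $2^TB\ge N$. This fails for large $N$ if $\kappa<1/\ln2$.

If $\kappa<\theta$, choose $\varepsilon$ with $(1+\varepsilon)\kappa<\theta$. By (3.2), there are $N^{1-o(1)}$ cheap parts with disjoint holder sets. Each is independently uncomputed at time $T$ with probability at least $e^{-(1+\varepsilon)T/\theta}$. With probability tending to one, at least one of them is uncomputed. ∎

If $\theta=0$, then $V=1/\ln2$, and the doubling argument proves Theorem 1(a). Assume from now on that $\theta>0$.

**Proposition 6.** If $\mathbb P[T_C\le T]>2/N$, there are a cheap part $j$ and a curve $J$, of duration at most $T$ and height at least $(1-2\varepsilon)L-o(L)$, such that

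$$J(t)\le\sum_{v\text{ holds }j}\Lambda(t/x_v)+o(L)\qquad\text{uniformly in }t.$$

The sum is $1+\varepsilon$ times a profile: take $\ell_v=x_v$ and $f_v=1/((1+\varepsilon)x_v)$. Lemma 5(c) then gives

$$\kappa\ge V\,\frac{1-2\varepsilon}{1+\varepsilon}-o(1).$$

For $\kappa<V$ and small $\varepsilon$ this is false for large $N$, which proves Theorem 1(a). We prove the proposition in three steps.

**Step 1: a covering relaxation.** Let $A_u$ be the set of cheap parts $j$ such that every message on the path from $u$ to $M$ depends on $g_j$. These sets shrink along every path away from $M$, and $A_M$ consists of all cheap parts. Remove the nodes at depth greater than $T$ and those with $A_u=\emptyset$. We say that $u$ *contains* $j$ if $j\in A_u$.

From the leaves upward, define the following values in $\{0,\dots,T\}\cup\{\infty\}$. A minimum over an empty set is $\infty$.

- $C'_u$ is the least $t\le T$ for which there are distinct children $v_1,\dots,v_k$ with $C_{v_i}\le t-i$ whose sets $A_{v_i}$ cover $A_u$. The set $D_u$ may also be used if $x_uX_u\le t$.
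- $t_u$ is the least $t\le T$ with $\mathbb P[C'_u\le t]\ge N^{-2}$.
- $C_u=\max\{C'_u,t_u\}$.

The number $t_u$ is deterministic, and $C_u$ depends only on the slowdowns in the subtree of $u$.

Outside an event of probability at most $(N+1)/N^2\le2/N$, we have $C_u=C'_u$ for every $u$. In that case, a node at depth $\delta$ that can form its message at time $t\le T-\delta$ has $C_u\le\lceil t\rceil$. This follows by induction. The messages it has received, latest first, started by times $t-1,t-2,\dots$. Each $j\in A_u$ was either computed at $u$ or affects one of those messages.

The hypothesis of the proposition therefore gives $t_M\le T$. Nodes with $t_u=\infty$ are never used in the recursion, and we remove them with their subtrees.

Put

$$E_u(t)=-\ln\mathbb P[C_u>t],\qquad I_{u,j}(t)=\sum_v\Lambda(t/x_v),$$

where the sum is over the holders of $j$ in the subtree of $u$. If $C_u\le t$, every $j\in A_u$ has a holder in that subtree that finishes by time $t$. This has two consequences. First,

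$$E_u(t)\le I_{u,j}(t)\qquad(j\in A_u).\tag{3.3}$$

Second, a part is contained in at most $2B(T+1)$ nodes, so

$$\sum_u|A_u|=O(L^2N).\tag{3.4}$$

Finally, let $t\ge t_u$, and let $F_i$ be independent events that each imply $C_u>t$. Put $z=-\ln\mathbb P[C_u\le t]$, so that $z\le2L$. Then

$$\sum_i\mathbb P[F_i]\le z\le(1+z)(1-e^{-z})\le3L\,\mathbb P[C_u>t].\tag{3.5}$$

**Step 2: a typical part.** We need some terminology. The constant $K$ is chosen in the proof below.

- Put $\eta=L^{-5}$ and $\lambda=(T+1)^{K+1}/\eta$. Thus $\ln\lambda=O(\ln L)$.
- A node $u$ is *large* if $|A_u|\ge N^{2\varepsilon}$. A child $v$ of $u$ is *heavy* if $|A_v|\ge|A_u|/\lambda$.
- A *cover* of $u$ is a list of at most $T$ children whose sets, together with $D_u$, cover $A_u$.
- A descendant $b$ at distance $h$ from $u$ *controls* $u$ if $C_u\ge C_b+h$ in every outcome.
- For each $u$, fix an outcome with $C'_u\le t_u$. It gives a cover $v_1,\dots,v_k$ with $t_{v_i}\le t_u-i$. These are the *primary* children of $u$. Iterating gives its primary descendants.

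**Lemma 7.** There are a constant $K$ and, for large $N$, a cheap part $j$ with the following properties. Here $u$ and $b$ range over nodes containing $j$.

(a) Any family of such nodes with disjoint subtrees and sets of size at least $N^\varepsilon$ has at most $K$ members.

(b) If $u$ is large, every cover of $u$ includes a heavy child containing $j$.

(c) If $b$ controls $u$ at distance $h$, then for all $t\ge t_u$,

$$E_b(t-h)\ge E_u(t)+\ln\frac{|A_u|}{|A_b|}-O(\ln L).$$

(d) If $b$ is a primary descendant of $u$ at distance $h\ge1$, and $s=t_u-t_b$, then $s\ge h$ and

$$\ln\frac{|A_u|}{|A_b|}\le sH(h/s)+O(\ln L).$$

*Proof.* At each node $u$ we discard parts of total size $O(T^2\eta|A_u|)$. By (3.4), the total discarded is $O(N/L)$, so some cheap part survives.

(a) Suppose $|A_u|\ge N^\varepsilon$, and let $Q=\{j\in A_u:I_{u,j}(T)\le\varepsilon L/2\}$. For $j\in Q$, consider the event that all its holders in the subtree of $u$ finish after time $T$. It has probability at least $N^{-\varepsilon/2}$ and implies $C_u>T$. By (3.2) and (3.5),

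$$|Q|\le6LB^2N^{\varepsilon/2}\le\eta|A_u|.$$

Discard $Q$. Over disjoint subtrees, the values $I_{u,j}(T)$ sum to at most $T\rho(j)/\theta\le2T/\theta$. So (a) holds for every surviving part with $K=\lceil4(\kappa+1)/(\varepsilon\theta)\rceil$.

(b) Let $u$ be large. Let $Q_0$ consist of the parts of $A_u$ that survived (a) and violate (b) at $u$. Suppose that $|Q_0|\ge\eta|A_u|$. We construct nested sets $Q_i$ with $|Q_i|\ge|Q_0|/(T+1)^i$ for $i\le K+1$.

Given $Q_{i-1}$, pick $j\in Q_{i-1}$ and a cover that has no heavy child containing $j$. One of the at most $T+1$ covering sets meets $Q_{i-1}$ in a set $Q_i$ with

$$|Q_i|\ge\frac{|Q_{i-1}|}{T+1}\ge\frac{|A_u|}{\lambda}\ge N^\varepsilon>B.$$

That covering set cannot be $D_u$, so it belongs to a heavy child $v_i$. This child does not contain $j$, whereas $v_1,\dots,v_{i-1}$ do. Hence the children $v_i$ are distinct.

A part of $Q_{K+1}$ now contradicts (a). So $|Q_0|<\eta|A_u|$, and we discard $Q_0$.

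(c) Fix $u$ and an integer $t\in[t_u,T]$. Call a node $b$ that controls $u$ at distance $h$ *exceptional* if

$$\mathbb P[C_b>t-h]>\frac{3L}{\eta}\cdot\frac{|A_b|}{|A_u|}\,\mathbb P[C_u>t].$$

The topmost exceptional nodes have disjoint subtrees. Their events $\{C_b>t-h\}$ are therefore independent, and each implies $C_u>t$. Also $\mathbb P[C_u>t]>0$ by (3.3). By (3.5), their sets have total size at most $\eta|A_u|$.

Discard these sets, which contain the sets of all exceptional nodes. Taking logarithms gives (c) for integer $t\le T$. The remaining $t$ follow because $E_u(t)=E_u(\min\{\lfloor t\rfloor,T\})$ and $E_b$ is nondecreasing.

(d) Fix $u$, $s$ and $h$. Each such descendant is specified by $h$ positive indices with sum at most $s$. So $s\ge h$, and there are at most $\binom sh$ such descendants. Discard $A_b$ whenever $|A_b|<\eta|A_u|/\binom sh$. The bound $\ln\binom sh\le sH(h/s)$ gives (d). ∎

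**Step 3: building the curve.** Fix this part $j$ and write $I_u=I_{u,j}$. Grow a tree $\mathcal T$ from $M$ by attaching to each large node all of its heavy children that contain $j$. By Lemma 7(b), every large node $u$ of $\mathcal T$ has a primary child in $\mathcal T$, and

$$C_u\ge1+\min\{C_v:\ v\text{ is a child of }u\text{ in }\mathcal T\}.\tag{3.6}$$

The leaves of $\mathcal T$ are not large, but their sets have size at least $N^\varepsilon$. By Lemma 7(a), there are at most $K$ of them.

Put $y_u=(\ln|A_u|-2\varepsilon L)_+$. This is $0$ at the leaves and $(1-2\varepsilon)L-O(1)$ at $M$. It changes by $O(\ln L)$ along an edge of $\mathcal T$.

Define

$$\widetilde E_u(t)=\inf_{D\ge0}\{E_u(t-D)+\gamma D\}.$$

This function is nondecreasing, $\gamma$-Lipschitz, at most $E_u$, and zero for $t\le t_u$.

Given a curve $J$ of duration $t_u$ and width $w$, define its *continuation* $\Phi$ on $[0,\infty)$ by

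$$\Phi=J\text{ on }[0,w],\qquad\Phi(w+s)=J(w)+\widetilde E_u(t_u+s)\quad(s\ge0).$$

It is also nondecreasing and $\gamma$-Lipschitz. Call $u$ *certified* if some curve of duration $t_u$ has height $y_u+o(L)$ and continuation $\Phi\le I_u+o(L)$.

It suffices to certify $M$. We treat leaves, whole unbranched paths and branching nodes in turn. There are only $O(K)$ such operations, so the errors remain $o(L)$.

*Leaves.* Take the horizontal curve of duration $t_u$. Then $\Phi=\widetilde E_u\le I_u$ by (3.3).

*Unbranched paths.* Let $b$ be certified, with width $w_b$ and continuation $\Phi_b$. Let $u$ be an ancestor such that every node from $u$ to the parent of $b$ has exactly one child in $\mathcal T$. All edges of this path are primary. By (3.6), $b$ controls every node above it on the path.

Choose nodes $b=u_0,u_1,\dots,u_n=u$ along the path with $n=O(\sqrt L)$ and $y_{u_i}-y_{u_{i-1}}\le2\sqrt L$. Let $h_i$ be the distance from $u_{i-1}$ to $u_i$, and put $s_i=t_{u_i}-t_{u_{i-1}}$. Choose $p_i\in[1/2,1]$ with

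$$s_iH(p_i)=\min\{y_{u_i}-y_{u_{i-1}},\ s_iH(h_i/s_i)\}.$$

Then $(1-p_i)s_i\le h_i$. Append the segments with parameters $(s_i,p_i)$ to the curve of $b$. The new curve has duration $t_u$. By Lemma 7(d), its height increases by $y_u-y_b-O(\sqrt L\ln L)$.

Put $\omega_i=\sum_{k\le i}p_ks_k$. Then $t_b+\omega_i\ge t_{u_i}-\sum_{k\le i}h_k$, so Lemma 7(c) gives

$$E_b(t_b+\omega_i+s)\ge y_{u_i}-y_b+E_{u_i}(t_{u_i}+s)-O(\ln L)\qquad(s\ge0).\tag{3.7}$$

Let $\Phi$ be the new continuation. Put $\Psi(\omega)=\Phi(w_b+\omega)-\Phi(w_b)$ for $\omega\ge0$, and $\Psi(\omega)=0$ for $\omega<0$. Apply (3.7) with $s=0$ on each interval $[\omega_i,\omega_{i+1}]$, and with $i=n$ beyond $\omega_n$. This gives

$$\Psi(\omega)\le E_b(t_b+\omega)+3\sqrt L\qquad\text{for all }\omega.$$

Since $\Psi(\omega)\le\Psi(\omega-D)+\gamma D$ for every $D\ge0$, the same bound holds with $\widetilde E_b$ in place of $E_b$. Hence $\Phi\le\Phi_b+3\sqrt L\le I_u+o(L)$.

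*Branching nodes.* Let $u$ have certified children $v_1,\dots,v_k$ in $\mathcal T$, with $v_1$ primary. Denote their widths by $w_i$ and their continuations by $\Phi_i$. Each of their curves has height $y_u+o(L)$.

Put $h=t_{v_1}-w_1$. By Lemma 5(a), $\gamma h\le y_u+o(L)$. Extend the curve of $v_1$ horizontally to duration $t_u$. Its width becomes $t_u-h$, and its continuation $\Phi$ is at most $\Phi_1$ up to that width.

By (3.6) and independence, $E_u\le\sum_iE_{v_i}$. It follows that $\widetilde E_u\le\sum_i\widetilde E_{v_i}$: given shifts $D_i$ on the right, use $D=\max_iD_i$ on the left. So for $t\ge t_u$,

$$\Phi(t-h)=\Phi_1(w_1)+\widetilde E_u(t)\le\Phi_1(t-h)+\sum_{i\ge2}\widetilde E_{v_i}(t).$$

If $t\le t_{v_i}$, the $i$th term is zero. Otherwise, using $w_i\le t_{v_i}$,

$$\Phi_i(t-h)\ge\Phi_i(t)-\gamma h\ge\Phi_i(w_i)+\widetilde E_{v_i}(t)-\gamma h\ge\widetilde E_{v_i}(t)-o(L).$$

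Thus $\Phi\le\sum_i\Phi_i+o(L)\le I_u+o(L)$, and $u$ is certified. This proves Proposition 6. ∎

The last display explains why a shallow backup subtree gains nothing. It may save $h$ hops, which is worth at most $\gamma h$ in the exponent. It must first spend $y_u$ in the exponent to finish all of its own data.

### 3.3.2 Upper bound

A *relay* is a worker with no data. A node is *ready* when it can form its message. In the next two lemmas, every internal node sums the messages of all its children. Receiving in order of arrival finishes no later than any other order, so it is enough to exhibit one schedule.

**Lemma 8.** Let $q,h\ge0$ and $1\le n\le\binom{q+h}{h}$ be integers. There is a tree with $n$ leaves, all at depth $h$, with the following property for every $m\ge0$. If all leaves are ready by time $q$, and all but $m$ by time $0$, then the root is ready by time $q+h+m$.

*Proof.* In a binomial tree, a node of order $k$ has one child of each order $0,\dots,k-1$. The tree of order $t=q+h$ has $\binom th$ nodes at depth $h$. Keep $n$ of them and their ancestors. A node at depth $\delta$ has order at most $t-\delta$.

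Call a leaf late if it is not ready at time $0$. A node of order $k$ with no late leaf below it is ready by time $k$, because it can receive its child of order $k'$ during $[k',k'+1]$.

We show by induction that a node at depth $\delta$ with $m'\ge1$ late leaves in its subtree is ready by time $t-\delta+m'$. This holds at the leaves, since $t-h=q$.

At an internal node, the children with no late leaves can be received by time $t-\delta$. Suppose $k$ children have late leaves. Each has at most $m'-k+1$ of them, so each is ready by time $t-\delta+m'-k$. This time is at least $t-\delta$. Receiving these children consecutively from then on finishes by $t-\delta+m'$. ∎

**Lemma 9.** Fix a curve of duration $S$ and height greater than $1$. Suppose $\lceil N/L^2\rceil$ blocks become ready at independent times $Z$. Suppose that, for some $\zeta=o(L)$ and each fixed point $(t,y)$ of the curve,

$$\mathbb P[Z>tL+\zeta]\le N^{-y+o(1)}$$

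uniformly over the blocks. Then a tree with $o(N)$ relays delivers their sum to $M$ by time $SL+o(L)$ with probability tending to one. It always does so by time $\max Z+O(L)$.

*Proof.* Write the height as $1+4\varepsilon$. Subdivide the curve into segments $(s_i,p_i)$, $1\le i\le k$, each rising by at most $\varepsilon$. Let $Y_i$ be the height after segment $i$, and put $Y'_i=(Y_i-3\varepsilon)_+$. Define

$$q_i=\lceil p_is_iL\rceil,\qquad h_i=\lceil(1-p_i)s_iL\rceil,\qquad n_i=\min\Big\{\lfloor N^{Y'_i-Y'_{i-1}}\rfloor,\binom{q_i+h_i}{h_i}\Big\}.$$

By Stirling's formula, $\prod_in_i=N^{1+\varepsilon-o(1)}\ge N$.

A stage-$0$ tree is a single leaf. A stage-$i$ tree is the tree of Lemma 8 for $(q_i,h_i,n_i)$, with a stage-$(i-1)$ tree rooted at each leaf. Put the blocks on distinct leaves of a stage-$k$ tree rooted at $M$. Treat the unused leaves as ready at time $0$.

Deleting the nodes with no block below them causes no delay. It leaves $O(N/L)$ relays, since the depth is $O(L)$. Lemma 8 with $m=0$ gives the bound $\max Z+O(L)$.

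Put $z_i=\zeta+q_1+\dots+q_i$ and $m=\lceil2/\varepsilon\rceil$. If $Y_i\le3\varepsilon$, a stage-$i$ tree has one leaf. Otherwise the expected number of its leaves that are not ready by time $z_{i-1}$ is at most

$$N^{Y_i-3\varepsilon-Y_{i-1}+o(1)}\le N^{-\varepsilon}.$$

By independence, it has more than $m$ such leaves with probability at most $N^{-2}$. Only $O(N)$ of these trees contain a block. So with probability tending to one, for every $i$, every stage-$i$ tree has at most $m$ such leaves. Since the height exceeds $1$, all leaves are also ready by time $z_k$ with probability tending to one.

On these events, we claim that a stage-$i$ tree whose leaves are all ready by a time $z\ge z_i$ is ready by time $z+G_i$, where $G_i=\sum_{r\le i}(h_r+m)$. By induction, all its stage-$(i-1)$ trees are ready by $z+G_{i-1}$, and all but $m$ of them by $z-q_i+G_{i-1}$. Lemma 8 gives the claim.

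Finally, $z_k+G_k=SL+o(L)$. ∎

*Proof of Theorem 1(b).* Take a curve of height $1$ and duration less than $\kappa$ that lies below a profile. Multiply both functions by $1-\varepsilon$, and dilate both axes by $(1+\varepsilon)/(1-\varepsilon)$. For small $\varepsilon$, the new curve has height above $1$ and duration below $\kappa$. It lies below a profile $I$ with $\sum_kf_k\le1-\varepsilon$.

Cut the data into $\lceil N/L^2\rceil$ blocks of size at most $L^2$. Each block is computed once for each term $k$ of the profile, as follows.

1. Cut the block into $\lceil L/\ell_k\rceil$ chunks of size at most $\ell_kL$.
2. Give each chunk to $\lceil f_k\ell_kL\rceil$ workers under a relay that forwards the first answer.
3. Sum the chunks with a binary tree of relays.

A final relay forwards the first complete sum of the block that it receives. Every message is a fixed sum of gradients.

A block uses $(\sum_kf_k+o(1))L^2$ workers, and its internal communication adds at most $\zeta=O(\ln L)$ time. Different terms $k$ use different workers, so

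$$\mathbb P[Z>tL+\zeta]\le\prod_k\lceil L/\ell_k\rceil\,e^{-f_k\ell_kL\,\Lambda(t/\ell_k)}=N^{-I(t)+o(1)}.$$

Apply Lemma 9. At most $(1-\varepsilon+o(1))N$ workers are used, and the others stay idle. ∎

## 3.4 When coding helps

### 3.4.1 Case 1: uncoded schemes

*Proof of Theorem 2(b).* For the upper bound, let $\theta_\infty<\infty$. Reserve $o(N)$ relays and divide the data equally among the other workers, so that each has load $1+o(1)$. Group these workers into $\lceil N/L^2\rceil$ blocks of at most $L^2$ workers, and sum each block along a binary tree. For some $\zeta=O(\ln L)$,

$$\mathbb P[Z>tL+\zeta]\le L^2e^{-\Lambda(tL/(1+o(1)))}.$$

Lemma 9 applies to the single segment of slope $1/\max\{\theta_\infty,\theta_c\}$ and height $1+\varepsilon$. Its duration is $(1+\varepsilon)c(\theta_\infty)$.

For the lower bound, first suppose $\theta=0$. Since $\Lambda$ is nondecreasing and vanishes near $0$, this forces $\theta_\infty=0$. The doubling argument then suffices.

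If $\theta>0$, apply Proposition 6. The part $j$ has one holder, whose load is at least $1/(1+\varepsilon)$. Hence

$$J(t)\le\Lambda((1+\varepsilon)t)+o(L)\le\frac{(1+\varepsilon)t}{\theta_\infty}+o(L)$$

along the curve. If $\theta_\infty=\infty$, this contradicts the height of $J$. Otherwise the width of $J$ is at least $\theta_\infty/(1+\varepsilon)-o(1)$ times its height. Apply Lemma 5(b) and let $\varepsilon\to0$. ∎

*Proof of Corollary 3.* Here $\Lambda(x)=(x-a_0)_+/\theta$ with $a_0=ad/(Nt_c)$, so $\theta_\infty=\theta$. Theorems 1(a) and 2(a) give the lower bound on the expectation.

The uncoded scheme above finishes by $(1+\varepsilon)c(\theta)L+o(L)$ with probability tending to one. It always finishes by $2\max_vX_v+O(L)$, which has second moment $O(L^2)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(L)$ to the expectation. Let $\varepsilon\to0$. ∎

For comparison, consider the schemes of [1, 3], in which a node at level $i-1$ waits for $k_i=n_i-s_i$ children. Finishing by time $T$ requires $\sum_ik_i\le T$. At most $\sum_l\prod_{i\le l}k_i$ workers contribute, each with load at most $T/a_0$.

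Two levels therefore need $T=\Omega(N^{1/3})$. Since $k\le3^{k/3}$ for integers $k$, any number of levels needs $T\ge(3/\ln3-o(1))\ln N\approx2.73\ln N$. For $\theta\le\theta_c$, the optimum in Corollary 3 is about $1.44\ln N$.

### 3.4.2 Case 2: coded schemes

*Proof of Theorem 2(c).* Theorems 1 and 2(a,b) give $c(\theta)\le V\le c(\theta_\infty)$. The two ends agree when $\theta_\infty\le\max\{\theta,\theta_c\}$. If $\theta_\infty=\infty$, the second inequality is strict because $V$ is finite.

In the remaining case, put $\sigma=1/\theta_\infty\in(0,\gamma)$. Choose $x$ with $\sigma_*=\Lambda(x)/x>\sigma$. For small $f>0$, consider the profiles

$$I_\ell(t)=(1-f)\,\ell\Lambda(t/\ell)+(f/x)\,\Lambda(xt).$$

As $\ell\to0$, the first term tends to $(1-f)\sigma t$ uniformly on $[0,2]$. The second term is at least $f\sigma_*$ for $t\ge1$.

Let $J$ have slope $(1-f)\sigma$ on $[0,1]$ and slope $(1-f)\sigma+\sigma_*\sqrt f$ on $[1,1+\sqrt f]$. Then $J\le I_\ell+o(1)$ as $\ell\to0$. By Lemma 5(c), $V$ is at most the ratio of the duration of $J$ to its height.

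The mean slope of $J$ is $\bar\sigma=\sigma+f(\sigma_*-\sigma)+o(f)$, and the variance of its slope is $O(f^{3/2})$. Duration per unit width is a smooth function of the slope on $(0,\gamma)$. Taylor's theorem and Lemma 5(b) give

$$V\le c(1/\bar\sigma)+O(f^{3/2}).$$

Since $c'(\theta_\infty)>0$, this is less than $c(\theta_\infty)$ for small $f$. ∎

**Example.** Let $X=\infty$ with probability $\pi\in(0,1)$, and let $X=a_0$ otherwise. Then $\theta=a_0/\ln(1/\pi)$. The profiles are the nondecreasing step functions that vanish near $0$ and satisfy $\int dI(t)/t\le1/\theta$.

Take the curve that is horizontal up to $t_0$ and then rises with slope $\gamma$ to height $1$. It lies below such a profile whenever $\gamma\ln(1+\theta_c/t_0)<1/\theta$. Hence

$$V\le\frac1{\ln2}+\frac{\theta_c}{e^{\theta_c/\theta}-1}.$$

Now suppose that all nonzero loads are equal. The sum in Proposition 6 is then a single step, located no earlier than $(1-O(\varepsilon))\theta L$. The curve has height $o(L)$ before the step, so the leading constant is at least $\theta+1/\ln2$. This is strictly larger than the bound on $V$. For small $\theta$, unequal loads reduce the cost of stragglers from $\theta$ to a quantity exponentially small in $1/\theta$.

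# Chapter 4: Conclusion

In the single-port model with independent slowdowns, the fastest tree gradient code takes time $(V+o(1))\ln N$. Replication inside blocks of polylogarithmic size, followed by uncoded aggregation on truncated binomial trees, attains this value. Coding at higher levels of the tree cannot improve the leading term.

For shifted exponential slowdowns, even the replication is unnecessary. When the tail has a limiting rate, coding improves the leading term exactly when $\theta_\infty>\max\{\theta,1/(2\ln2)\}$.

# Chapter 5: Future Work

Our results concern the leading term, and the constructions are not tuned for small clusters. The second-order term remains open.

Theorem 1 assumes that messages are fixed in advance. If a node may choose what to send after seeing which children are late, Theorem 4 limits the gain to a factor $2$, but we do not know the exact constant. Partial results, split messages, unreliable relays and correlated slowdowns lie outside our model.
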